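\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\varrho_e}
\newcommand{\rh}{\varrho_h}
\newcommand{\rT}{\varrho_T}
\newcommand{\rs}{\varrho_*}
\newcommand{\id}{\mathcal{I}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Least Total Correlation for Matching Graphs\\ by Minimizing Disagreements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call two correlated Bernoulli graphs on $n$ vertices matchable if their natural alignment uniquely minimizes the number of adjacency disagreements. For every mean density $\mu\in[3/n,1/2]$, and with at most $n^{0.99}$ seeds, we determine up to a factor $1+o(1)$ the least total correlation at which some correlated Bernoulli distribution is matchable. It is $2\sqrt{\log n/n}$ when $n\mu^2\gg\log n$, so there no heterogeneity improves on Erd\H{o}s--R\'enyi graphs. At all lower densities in this range heterogeneity does strictly better. Once $n\mu^2$ falls below about $0.0633\log n$, the optimum is attained by confining the random edges to a core on a proper fraction of the vertices.
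\end{abstract}

\section{Overview}

Let $G$ and $H$ be graphs on $[n]:=\{1,\dots,n\}$, with adjacency indicators $A_f$ and $B_f$ for vertex pairs $f=\{i,j\}$. For a permutation $\phi$ of $[n]$, write $\phi f:=\{\phi(i),\phi(j)\}$ and define the {\it overlap}
\[
\ov(\phi):=\sum_f A_fB_{\phi f}.
\]
The number of adjacency disagreements under $\phi$ is $|G|+|H|-2\,\ov(\phi)$, where $|\cdot|$ counts edges, so graph matching amounts to maximizing overlap. Some vertices may be designated as {\it seeds}. We call $G$ and $H$ {\it matchable} if the identity $\id$ is the only maximizer of $\ov$ among the permutations that fix every seed.

Fishkind, Meng, Sun, Priebe and Lyzinski \cite{FMSPL} introduced the {\it total correlation} $\rT$ of a correlated Bernoulli distribution. It merges the correlation between the two graphs with the heterogeneity of their edge probabilities. In their experiments with an approximate matching algorithm, matching began to succeed at a level set of $\rT$. They left open what holds beyond the families of distributions that they sampled.

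No value of $\rT$ is sufficient for matchability, since two copies of a fixed symmetric graph have $\rT=1$. We determine how much total correlation is {\it necessary}. Let $\mu\in[3/n,1/2]$ be the mean edge probability, and put
\begin{equation}\label{eq:def}
x:=\frac{n\mu^2}{\log n},\quad
\theta(x):=\min_{0<\kappa\le1,\ t>0}\left[\frac{2\kappa}{t}+\frac{x(e^t-1)}{\kappa^2t}\right],\quad
\rs:=\frac{2+(\theta(x)-x)\log n}{n\mu}.
\end{equation}
Our main result, Theorem \ref{thm:main}, allows up to $n^{0.99}$ seeds. It says that every distribution with mean $\mu$ and $\rT\le(1-\epsilon)\rs$ is matchable with probability tending to $0$, and that some distribution with mean $\mu$ and $\rT\le(1+\epsilon)\rs$ is matchable with probability tending to $1$.

For comparison, when $n\mu\ge2\log n$ the threshold for correlated Erd\H{o}s--R\'enyi graphs is asymptotic to $(1+2\sqrt x)\log n/(n\mu)$ \cite{WXY}. The table shows the three main regimes, with $\gamma\approx2.668$. Equation \ref{eq:def} also covers the two crossovers between them.

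\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
density & $\rs$ & Erd\H{o}s--R\'enyi threshold\\ \hline
$n\mu^2\gg\log n$ & $2\sqrt{\log n/n}$ & $2\sqrt{\log n/n}$\\
$\log^{-2}n\ll n\mu^2\ll\log n$ & $\gamma\,\big(\log^2n/(n^2\mu)\big)^{1/3}$ & $\log n/(n\mu)$\\
$n\mu^2\ll\log^{-2}n$ & $2/(n\mu)$ & $\log n/(n\mu)$
\end{tabular}
\end{center}

The paper is organized as follows. Section \ref{S:set} recalls the model and collects facts about $\theta$. Section \ref{S:dense} proves the lower bound when $x\to\infty$, where a transposition already competes with the identity.

Sections \ref{S:overlap} and \ref{S:lower} prove the lower bound for bounded $x$. Transpositions show that a matchable distribution with small $\rT$ must put nearly all of its edges in a core. We then find a rearrangement of the whole core with large overlap, and carry along a spanning forest of the other vertices. The core accounts for the term $\theta(x)\log n$ in $\rs$, and the forest accounts for the term $2$.

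Section \ref{S:upper} gives the construction that attains the bound, and Section \ref{S:main} assembles the main theorem. Section \ref{S:disc} discusses earlier work and the limits of the result.

\section{Random graph setting and the function $\theta$}\label{S:set}

A {\it correlated Bernoulli distribution} \cite{FMSPL} has an edge correlation $\re\in[0,1]$ and Bernoulli parameters $p_f\in[0,1]$. Independently for each pair $f$, the indicator $A_f$ is Bernoulli$(p_f)$ and, given $A_f$, the indicator $B_f$ is Bernoulli$(\re A_f+(1-\re)p_f)$. Let $\mu$ and $\sigma^2$ be the mean and the variance of the $\binom n2$ numbers $p_f$. The heterogeneity correlation and the total correlation are given by
\[
\rh:=\frac{\sigma^2}{\mu(1-\mu)},\qquad 1-\rT:=(1-\re)(1-\rh).
\]
Let $\Gamma:=G\cap H$, so that $\ov(\id)=|\Gamma|$. The expected number of common edges is
\begin{equation}\label{eq:common}
\ce:=\e|\Gamma|=\sum_f\big(p_f^2+\re p_f(1-p_f)\big)=\binom n2\big(\mu^2+\rT\,\mu(1-\mu)\big).
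\end{equation}
The {\it mass} of a set of pairs is the sum of their Bernoulli parameters. The total mass is $M:=\binom n2\mu$.

All parameters may depend on $n$. Throughout, $L:=\log n$ is the natural logarithm, $3/n\le\mu\le1/2$, and the seeds form a nonrandom set of size $s\le n^{0.99}$. (Complementing both graphs covers $1/2\le\mu\le1-3/n$.) We set $p_{ii}:=0$, and we write ``whp'' for ``with probability tending to $1$.''

Let $t_*\approx2.821$ be the positive root of $t=3(1-e^{-t})$. Put $x_*:=1/(e^{t_*}-1)\approx0.0633$ and $\gamma:=3/(t_*x_*^{1/3})$. Define
\[
h(t):=te^t-e^t+1,\qquad \chi(z):=\big(z(e^{1/z}-1)\big)^{-1/2},
\]
with $\chi(0):=0$ and $\theta(0):=0$. The next lemma is calculus, and is proved in Appendix A.

\begin{lemma}\label{lem:theta}
Let $x>0$.

(a) If $x\le x_*$, the minimum in Equation \ref{eq:def} is attained at $t=t_*$ and $\kappa=(x/x_*)^{1/3}$, and $\theta(x)=\gamma x^{1/3}$. If $x\ge x_*$, it is attained at $\kappa=1$ and the root $t$ of $xh(t)=2$.

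(b) The function $\chi$ is increasing. It has a concave majorant $\hat\chi$ on $[0,\infty)$ for which $\theta(x)=\min_{z>0}\,[2z+x/\hat\chi(z)^2]$.

(c) We have $2\sqrt x\le\theta(x)-x<1+2\sqrt x$.

(d) The function $\theta$ is increasing. For $0<c\le1$ we have $\theta(cx)\ge c\,\theta(x)$ and $c\,\theta(x/c^3)\ge\theta(x)$.
\end{lemma}

Parts (a) and (c) give the middle column of the table. They also show that the ratio of $\rs$ to the Erd\H{o}s--R\'enyi threshold tends to $1$ exactly when $x\to\infty$.

Besides the inequalities of Chebyshev, Chernoff and Bernstein, we use three standard tools.

{\it Kolmogorov's exponential bounds} \cite[Theorem 5.2.2]{Stout}. Let $X$ be a sum of independent, centered, uniformly bounded variables with total variance $V$. If $\sqrt V\ll a\ll V$, then $\p[X\ge a]=\exp(-(1+o(1))a^2/(2V))$.

{\it Talagrand's inequality} \cite[Theorem 7.7.1]{AS}. Let $X$ be a function of independent variables, each of which affects $X$ by at most $1$. Suppose that for each integer $\xi$, the event $X\ge\xi$ can always be certified by $2\xi$ of the variables. Then $\p[X\le\xi-u\sqrt{2\xi}]\,\p[X\ge\xi]\le e^{-u^2/4}$ for $u>0$.

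{\it Regularity} \cite{Lovasz}. For a matrix $U$, let $\|U\|_\square$ be the largest absolute sum of a submatrix, divided by the number of entries of $U$. Let $c_4(U)$ be the average of $U_{il}U_{il'}U_{i'l}U_{i'l'}$ over all $i,i',l,l'$. Then
\begin{equation}\label{eq:c4}
\|U\|_\square^4\le c_4(U)\le4\|U\|_\infty^3\|U\|_\square ,
\end{equation}
where $\|U\|_\infty$ is the largest absolute entry. Now let $W$ be a symmetric matrix with entries in $[0,W_0]$, and let $\delta>0$. By Szemer\'edi's lemma, any partition of the index set into at most $r_0$ classes has a refinement into at most $r(\delta,W_0,r_0)$ classes such that
\begin{equation}\label{eq:reg}
\sum_{a,b}\alpha_a\alpha_b\|W^{ab}-w_{ab}\|_\square\le\delta .
\end{equation}
Here $\alpha_a$ is the fraction of indices in class $a$, the $W^{ab}$ are the blocks of $W$, and $w_{ab}$ is the average entry of $W^{ab}$.

\section{Dense graphs: heterogeneity does not lower the threshold}\label{S:dense}

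\begin{theorem}\label{thm:dense}
Fix $\epsilon\in(0,1)$. If $x\to\infty$ and $\rT\le2(1-\epsilon)\sqrt{L/n}$, then whp $G$ and $H$ are not matchable.
\end{theorem}

\pf Put $v:=\mu(1-\mu)$, and note that $\re,\rh\le\rT=o(\mu)$. Transposing $i$ and $j$ lowers the overlap by
\[
X_{ij}:=\sum_{l\ne i,j}Y^{ij}_l,\qquad Y^{ij}_l:=(A_{il}-A_{jl})(B_{il}-B_{jl}).
\]
We will find nonseeds $i\ne j$ with $X_{ij}<0$. We have
\[
\e Y^{ij}_l=(p_{il}-p_{jl})^2+\re\big(p_{il}(1-p_{il})+p_{jl}(1-p_{jl})\big).
\]

Let $r_i\in\mathbb R^n$ have entries $r_{il}:=p_{il}-\mu$ for $l\ne i$, and $r_{ii}:=0$. The average of $\|r_i\|^2$ is at most $nv\rh$. Fix a small $\delta>0$. By Markov's inequality there is a set $U$ of $\lceil n/L\rceil$ nonseeds with $\|r_i\|^2\le(1+\delta)nv\rh$. In particular,
\begin{equation}\label{eq:rows}
\sum_lr_{il}^2=o(n\mu^2)\quad\text{and}\quad\sum_l|r_{il}|=o(n\mu)\qquad(i\in U).
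\end{equation}
The average of $\|r_i-r_j\|^2$ over $U\times U$ is at most $2(1+\delta)nv\rh$. So a fraction bounded away from zero of the pairs in $U$ have $\|r_i-r_j\|^2\le2(1+\delta)^2nv\rh$. Call these $n^{2-o(1)}$ pairs {\it good}. Since $\re+\rh=(1+o(1))\rT$, for small $\delta$ and large $n$ each good pair has
\begin{equation}\label{eq:mean}
\e X_{ij}\le2(1+\delta)^2nv(\rh+\re)\le4(1-\epsilon/2)v\sqrt{nL}.
\end{equation}

Let $i,j,j'\in U$ be distinct. If $\re$ were $0$ and all parameters were $\mu$, then $(Y^{ij}_l)^2$ and $Y^{ij}_lY^{ij'}_l$ would have expectations $4v^2$ and $v^2$. Both are polynomials in the indicators, and each of their monomials contains an $A$ and a $B$. Their true expectations therefore differ from these values by $O(\re(\mu+r)+\mu r+r^2)$, where $r:=|r_{il}|+|r_{jl}|+|r_{j'l}|$. By Equation \ref{eq:rows} these errors sum over $l$ to $o(nv^2)$. The means $\e Y^{ij}_l\in[0,1]$ also sum to $o(nv^2)$. Thus $X'_{ij}:=\sum_{l\notin U}Y^{ij}_l$ satisfies
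\[
\var X'_{ij}=(4+o(1))nv^2,\qquad \var(X'_{ij}+X'_{ij'})=(10+o(1))nv^2,
\]
and $\var(X_{ij}-X'_{ij})=o(nv^2)$.

Let $a:=4(1-\epsilon/4)v\sqrt{nL}$ and $\beta:=2(1-\epsilon/4)^2<2$. Let $E_{ij}$ be the event $X'_{ij}-\e X'_{ij}\le-a$. Since $x\to\infty$ we have $a=o(nv^2)$. Kolmogorov's bounds, applied to $X'_{ij}$ and to $X'_{ij}+X'_{ij'}$, give
\[
\p[E_{ij}]=n^{-\beta+o(1)},\qquad\p[E_{ij}\cap E_{ij'}]\le n^{-8\beta/5+o(1)}.
\]
The events of disjoint pairs are independent. So the number $Z$ of good pairs for which $E_{ij}$ holds has $\e Z=n^{2-\beta+o(1)}$ and
\[
\var Z\le\e Z+n^{3-8\beta/5+o(1)}=o((\e Z)^2).
\]
Hence whp $Z>0$. Select the first such pair. The selection is independent of the indicators inside $U$, so whp $X_{ij}-X'_{ij}$ is within $v\sqrt n$ of its mean. Equation \ref{eq:mean} then gives $X_{ij}<0$. \qed

\section{The overlap of two independent heterogeneous graphs}\label{S:overlap}

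In this section we bound from below the largest overlap of two independent graphs whose edge probabilities are $O(\sqrt{L/k})$, where $k$ is the number of vertices. The bound depends on the probabilities only through their sum. The first lemma chooses the factor $e^{\tau_{ab}}$ by which we will raise the overlap in each block.

\begin{lemma}\label{lem:tilt}
Let $\alpha_1,\dots,\alpha_r>0$ sum to $1$, let $w_{ab}=w_{ba}\ge0$, and let $m:=\sum_{a,b}\alpha_a\alpha_bw_{ab}$. For each $\eta>0$ there are numbers $\tau_{ab}=\tau_{ba}\in[0,1+2/\eta]$ such that
\begin{align}
\sum_{a,b}\beta_a\beta_bw_{ab}^2h(\tau_{ab})&\le2\sum_a\beta_a\quad\text{whenever }0\le\beta_a\le\alpha_a\text{ for all }a,\label{eq:budget}\\
\sum_{a,b}\alpha_a\alpha_bw_{ab}^2e^{\tau_{ab}}&\ge\theta(m^2)-\eta.\label{eq:value}
\end{align}
\end{lemma}

\pf We may assume $m>0$. The difference of the two sides of Equation \ref{eq:budget} is convex in each $\beta_a$ separately. It is thus enough to impose the constraint for $\beta_a=\alpha_a\mathbf 1(a\in S)$, for every nonempty $S\subseteq[r]$.

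Maximize the left side of Equation \ref{eq:value} under these constraints, for now with no upper bound on $\tau$. In the variables $y_{ab}=e^{\tau_{ab}}\ge1$ this is a convex program. Its value $V$ is finite, and $y\equiv1$ satisfies the constraints strictly. So strong duality holds, with multipliers $\nu_S\ge0$. Put $z_{ab}:=\sum_{S\ni a,b}\nu_S$, $z_a:=z_{aa}$ and $\bar z:=\sum_a\alpha_az_a$. We have
\[
\sup_{y\ge1}\,[y-z(y\log y-y+1)]=\chi(z)^{-2},
\]
and $z_{ab}\le\min(z_a,z_b)$. Summing over the blocks with $w_{ab}>0$, we obtain
\begin{align*}
V=2\bar z+\sum\frac{\alpha_a\alpha_bw_{ab}^2}{\chi(z_{ab})^2}
&\ge2\bar z+\sum\frac{\alpha_a\alpha_bw_{ab}^2}{\chi(z_a)\chi(z_b)}\\
&\ge2\bar z+\frac{m^2}{\big(\sum_a\alpha_a\chi(z_a)\big)^2}
\ge2\bar z+\frac{m^2}{\hat\chi(\bar z)^2}\ge\theta(m^2).
\end{align*}
The second line uses the Cauchy--Schwarz inequality, Jensen's inequality and Lemma \ref{lem:theta}(b).

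Finally, reset to $0$ each $\tau_{ab}$ that exceeds $1+2/\eta$. Such a value has $e^\tau\le h(\tau)/(\tau-1)\le\eta h(\tau)/2$. By the constraint for $S=[r]$, the objective drops by at most $\eta$. \qed

\begin{lemma}\label{lem:core}
Fix $W_0$, $r_0$ and $\eta>0$. Let $K$ be a set of $k$ vertices, with $n/L^2\le k\le n$, colored with at most $r_0$ colors. Let $W$ be a symmetric $K\times K$ matrix with zero diagonal, entries in $[0,W_0]$ and average entry $m$. Put $q:=\sqrt{L/k}$. Take two independent graphs on $K$, each having independent edges with probabilities $p_f=qW_f$. Then whp, uniformly in $k$, $W$ and the coloring, some color-preserving permutation of $K$ has overlap at least $\frac12kL(\theta(m^2)-\eta)$.
\end{lemma}

\pf It suffices to prove this for small $\eta$ with $O(\sqrt\eta)$ in place of $\eta$, where the implied constant depends only on $W_0$. Take $\delta$ small in terms of $\eta$ and $W_0$. Refine the coloring into $r=O(1)$ classes satisfying Equation \ref{eq:reg}, and take $\tau$ from Lemma \ref{lem:tilt}. Write $\tau_f:=\tau_{ab}$ when $f$ joins classes $a$ and $b$.

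{\it Step 1: a large family of permutations.} Let $\phi$ be a uniformly random class-preserving permutation. Write $U^\phi_{ij}:=U_{\phi(i)\phi(j)}$, and let $\circ$ be the entrywise product. On block $ab$, with $U:=W^{ab}-w_{ab}$,
\[
(W\circ W^\phi)^{ab}-w_{ab}^2=w_{ab}(U+U^\phi)+U\circ U^\phi .
\]
Distinct vertices are sent to uniformly random distinct vertices of their classes. Hence $\e\,c_4(U\circ U^\phi)=c_4(U)^2+o(1)$ if both classes have at least $\sqrt k$ vertices. The other blocks have total weight $o(1)$. By Equations \ref{eq:c4} and \ref{eq:reg} and Jensen's inequality,
\[
\e\sum_{a,b}\alpha_a\alpha_b\big\|(W\circ W^\phi)^{ab}-w_{ab}^2\big\|_\square=O(\sqrt\delta).
\]
Let $\Phi$ consist of the class-preserving permutations for which this sum is at most twice its mean. Then $|\Phi|\ge k!/(2r^k)$. Recall that $k^2q^2=kL$ and that $\tau$ is bounded in terms of $\eta$ alone. For small $\delta$, Equations \ref{eq:budget} and \ref{eq:value} therefore give, for all $\phi\in\Phi$ and $S\subseteq K$,
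\begin{equation}\label{eq:phi}
\sum_{f\subseteq S}p_fp_{\phi f}h(\tau_f)\le L|S|+\eta kL,\qquad
\sum_fp_fp_{\phi f}e^{\tau_f}\ge\tfrac12kL\theta(m^2)-\eta kL.
\end{equation}

{\it Step 2: a change of measure.} For $\phi\in\Phi$ define
\[
\ell^\phi_f:=1+(e^{\tau_f}-1)(A_f-p_f)(B_{\phi f}-p_{\phi f}),\qquad\Lambda_\phi:=\prod_f\ell_f^\phi.
\]
For large $n$ the factors are positive, independent and of mean $1$. So $\Lambda_\phi$ is the density of a probability measure $\p_\phi$, under which the couples $(A_f,B_{\phi f})$ are still independent. Going through the four values of a couple gives
\[
\e_\phi[A_fB_{\phi f}]=p_fp_{\phi f}(e^{\tau_f}+o(1)),\qquad
\e_\phi\log\ell^\phi_f=p_fp_{\phi f}(h(\tau_f)+o(1)).
\]
(For the second formula, use $\e_\phi\log\ell=\e[\ell\log\ell-\ell+1]$.) Both variables are bounded and have second moment $O(q^2)$.

Put $\xi:=\lfloor\frac12kL\theta(m^2)-2\eta kL\rfloor$, which we may assume is positive. Let $\mathcal G_\phi$ be the event that $\ov(\phi)\ge\xi$ and that
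\[
\sum_{f\subseteq S}\log\ell_f^\phi\le L|S|+2\eta kL\quad\text{for every }S\subseteq K.
\]
By Equation \ref{eq:phi} and Bernstein's inequality, each of these $2^k+1$ conditions fails under $\p_\phi$ with probability $e^{-\Omega(kL)}$. Thus $Z:=\sum_{\phi\in\Phi}\Lambda_\phi\mathbf 1(\mathcal G_\phi)$ has $\e Z=(1-o(1))|\Phi|$.

{\it Step 3: the second moment.} Let $\phi,\psi\in\Phi$ agree exactly on the vertex set $S$. The event $\mathcal G_\psi$ bounds the factors of $\Lambda_\psi$ inside $S$, so
\[
\e[\Lambda_\phi\Lambda_\psi\mathbf 1(\mathcal G_\psi)]\le n^{|S|}e^{2\eta kL}\ \e\Big[\Lambda_\phi\prod_{f\not\subseteq S}\ell^\psi_f\Big].
\]
Expand both products in the centered indicators. A term survives the expectation only if it takes the same set $F$ of pairs from each product and $\phi F=\psi F$. Then $F$ is a union of orbits of $\phi^{-1}\psi$ on the pairs not inside $S$, and the term is at most $(Cq^2)^{|F|}$ for a constant $C$. At most $k$ of these orbits are single pairs, since each such pair is a $2$-cycle of $\phi^{-1}\psi$. The last expectation is therefore at most
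\[
(1+Cq^2)^k(1+C^2q^4)^{k^2}=e^{O(L^2)}.
\]
Given $\phi$, at most $k!/j!$ permutations $\psi$ have $|S|=j$. Moreover $\sum_{j\le k}n^j/j!\le(en/k)^k=e^{o(kL)}$. Hence $\e Z^2\le|\Phi|^2e^{2\eta kL+o(kL)}$, and $\p[Z>0]\ge e^{-2\eta kL-o(kL)}$.

{\it Step 4: concentration.} Let $X$ be the largest overlap of a color-preserving permutation, so that $\p[X\ge\xi]\ge\p[Z>0]$. Talagrand's inequality with $u^2=12\eta kL$ gives
\[
\p\big[X\le\xi-\sqrt{24\eta kL\xi}\,\big]\le e^{-\eta kL+o(kL)}.
\]
Since $\xi\le\frac12kL\theta(W_0^2)$, the lemma follows. \qed

\section{Sparser graphs: the lower bound}\label{S:lower}

In this section and the next, $x$ is bounded. We work with the expected number $\ce$ of common edges, whose critical value is
\[
\ce_*:=n+\tfrac12nL\,\theta(x).
\]
The scale of the core is $k_0:=nx^{1/3}$. By Lemma \ref{lem:theta}, $nL\theta(x)$ has order $k_0L$. Also $M^2=(\frac14-o(1))k_0^3L$. The main case is
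\begin{equation}\label{eq:window}
x=O(1),\qquad x=\Omega(L^{-3}),\qquad\ce\le\ce_* .
\end{equation}
In this case $k_0=\Omega(n/L)$ and $\sum_fp_f^2\le\ce=O(k_0L)$. Equation \ref{eq:common} also gives $\re\le\rT=o(1)$.

\begin{lemma}\label{lem:local}
Assume Equation \ref{eq:window} and fix $\eta\in(0,1)$. There is a nonrandom set $K$ of $O_\eta(k_0)$ vertices with the following property. Along any subsequence on which the pairs not inside $K$ have mass more than $\eta M$, whp $G$ and $H$ are not matchable.
\end{lemma}

\pf Let $\lambda_i$ be the expected degree of $i$ in $\Gamma$. Let $J\ge32$ be a large constant, and put $J':=\max\{J+1,\lceil\log_2(n/k_0)\rceil\}$, so that $2^{J'}=O(L)$. Define $K_j:=\{i:\lambda_i>2^{-j}L\}$ for $J\le j<J'$, and $K_{J'}:=[n]$. Then $|K_j|\le C2^jk_0$ for a constant $C\ge1$ that does not depend on $J$. We take $K:=K_J$. For $j>J$, the vertices of $V_j:=K_j\setminus K_{j-1}$ have $\lambda_i\le2^{1-j}L$.

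Put $p'_f:=p_f\mathbf 1(p_f\le n^{-2/5})$. This truncation removes mass at most $n^{2/5}\ce=o(M)$. Every pair not inside $K$ joins $V_j$ to $K_j$ for some $j>J$. So if these pairs have mass more than $\eta M$, then some $j>J$ has
\[
\sum_{i\in V_j,\ l\in K_j}p'_{il}\ge\eta2^{-j}M .
\]
Let $\omega_{ii'}:=\sum_lp'_{il}p'_{i'l}$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,i'\in V_j}\omega_{ii'}\ge\frac{\eta^24^{-j}M^2}{|K_j|}\ge2\omega\,(C2^jk_0)^2,\qquad\text{where }\omega:=\frac{\eta^2\,32^{-j}L}{10C^3}\ge n^{-o(1)}.
\]
The sum has at most $(C2^jk_0)^2$ terms, each at most $\sqrt{\lambda_i\lambda_{i'}}\le L$. Hence $n^{2-o(1)}$ pairs in $V_j$ have $\omega_{ii'}\ge\omega$. Among them we can choose $\lceil\sqrt n\rceil$ disjoint pairs of distinct nonseeds. Let $U$ be their union. Each chosen pair has $\sum_{l\notin U}p'_{il}p'_{i'l}\ge\omega-|U|n^{-4/5}\ge4\omega/5$.

For a chosen pair let $N_{ii'}:=\sum_{l\notin U}A_{il}B_{i'l}$. The transposition of $i$ and $i'$ has overlap at least
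\begin{equation}\label{eq:swap}
|\Gamma|-\deg_\Gamma(i)-\deg_\Gamma(i')+N_{ii'}.
\end{equation}
Put $y:=\lceil L/j^2\rceil$, which tends to infinity. The sum of the two degrees has mean at most $2^{2-j}L\le y/2$ and variance at most $y$. So whp it is at most $y$ for at least half of the chosen pairs.

Now condition on $\Gamma$. Different vertex pairs remain independent, and each of $A_f$ and $B_f$ equals $1$ with conditional probability at least $(1-\re)p_f(1-p_f)\ge p'_f/2$. In particular the $N_{ii'}$ are independent. For a chosen pair, split the vertices $l\notin U$ into $y$ groups, each with $\sum p'_{il}p'_{i'l}/4\ge\omega/(10y)$. This is possible because the terms are at most $n^{-4/5}$. Each group contributes to $N_{ii'}$ with probability at least $\omega/(20y)$, which is at least $e^{-4j}$ if $J$ is large in terms of $\eta$ and $C$. Hence
\[
\p[N_{ii'}\ge y\mid\Gamma]\ge e^{-4jy}\ge e^{-8L/j}\ge n^{-1/4}.
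\]
There are at least $\sqrt n/2$ independent trials, so whp one of them makes Equation \ref{eq:swap} at least $|\Gamma|$. \qed

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$. If $x=O(1)$ and $\ce\le(1-\epsilon)\ce_*$, then whp $G$ and $H$ are not matchable.
\end{theorem}

\pf By Chebyshev's inequality, whp $|\Gamma|\le(1-\epsilon/2)\ce_*$.

Every automorphism of $\Gamma$ has overlap at least $|\Gamma|$. So if $G$ and $H$ are matchable, the components of $\Gamma$ that contain no seed are pairwise nonisomorphic. For each fixed $b$, boundedly many of them have at most $b$ vertices, and at most $n/b$ have more. Their number is thus at most some nonrandom $\nu_n=o(n)$, and $|\Gamma|\ge n-s-\nu_n$. This settles the case $xL^3\to0$, in which $\ce_*=(1+o(1))n$. By passing to subsequences, we may now assume Equation \ref{eq:window}.

{\it The core.} Fix $\eta<\epsilon/22$. Take $K$ from Lemma \ref{lem:local} and add the seeds to it. By that lemma we may assume that the pairs not inside $K$ have mass at most $\eta M$. The Cauchy--Schwarz inequality gives $(1-\eta)M\le|K|\sqrt\ce$, so $|K|$ has order $k_0$.

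Call a pair {\it heavy} if $p_f>W_0\sqrt{L/|K|}$. For a large constant $W_0$, the heavy pairs have mass at most $\ce\sqrt{|K|/L}/W_0\le\eta M$. Then choose a small constant $\zeta\in(0,1/4)$ so that the nonheavy pairs inside $K$ that meet any given $2\zeta|K|$ vertices have mass at most $\eta M$.

{\it The forest.} Condition on the indicators of all pairs not inside $K$. They determine the components of $\Gamma$ that miss $K$. If there are more than $\nu_n$ of these, the graphs are not matchable. Otherwise, contract $K$ to a point and take a spanning forest of the resulting graph. This yields a set $F$ of at least $n-|K|-\nu_n$ common edges, none of them inside $K$.

Each component of $F-K$ is joined to $K$ by at most one edge of $F$. If it is joined to $u\in K$, call it a {\it branch} at $u$, rooted at the other end of that edge. Discard the branches with more than $1/\eta$ vertices, of which there are at most $\eta n$. The others have one of $r_1$ rooted shapes, where $r_1$ depends only on $\eta$.

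Obtain $K'$ from $K$ by deleting the seeds and the vertices with more than $n/(\zeta|K|)$ branches. At most $2\zeta|K|$ vertices are deleted. At each $u\in K'$, discard further branches so as to round the number of each shape down to a multiple of $\lceil\eta n/(r_1|K|)\rceil$. This discards at most $\eta n$ more branches. Color $u$ by its vector of rounded counts. There are at most $(1+r_1/(\eta\zeta))^{r_1}=O(1)$ colors.

Any color-preserving permutation $\phi$ of $K'$ now extends to $[n]$: map the retained branches at $u$ isomorphically onto those at $\phi(u)$, and fix all remaining vertices. The extension fixes the seeds. It maps every edge of $F$ to an edge of $F$, except possibly the at most $2\eta n$ edges that attach discarded branches.

{\it Rearranging the core.} The indicators inside $K'$ are independent of what we conditioned on. Whatever the value of $A_f$, the indicator $B_f$ equals $1$ with probability at least $(1-\re)p_f$. So $G$ and $H$ can be coupled to contain two independent graphs on $K'$ with edge probabilities $(1-\re)p_f\mathbf 1(f\text{ is not heavy})$. These probabilities sum to some $M'\ge(1-4\eta)M$.

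Apply Lemma \ref{lem:core} to these two graphs, with $k=|K'|$. Here $m^2=4M'^2/(k^3L)\ge(1-9\eta)x(n/k)^3$. Lemma \ref{lem:theta}(d) gives $k\,\theta(m^2)\ge(1-9\eta)n\,\theta(x)$. Since $kL=O(\ce_*)$, the error in Lemma \ref{lem:core} can be made at most $\eta\ce_*$. So whp there is a color-preserving $\phi$ whose extension satisfies
\[
\ov(\phi)\ge\big(n-|K|-\nu_n-2\eta n\big)+(1-9\eta)\tfrac12nL\theta(x)-\eta\ce_*\ge(1-11\eta)\ce_* ,
\]
where we used $|K|+\nu_n=o(\ce_*)$. This exceeds $(1-\epsilon/2)\ce_*$, and hence whp it exceeds $\ov(\id)$. \qed

\section{Sparser graphs: a distribution that attains the bound}\label{S:upper}

The distribution has $\re=0$. It consists of a fixed rigid graph on a core, a fixed path through the other vertices, and independent noise inside the core.

Let $K\subseteq[n]$ have size $k$, where $n/L^2\le k\le n$. For a permutation $\phi$ of $[n]$, let $S$ be the set of vertices of $K$ that $\phi$ moves, and let $j:=|S|$. Let $R$ be the set of pairs inside $K$ that meet $S$, so that
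\[
\tfrac12j(k-1)\le|R|=j\big(k-\tfrac{j+1}2\big)\le jk.
\]
The {\it pattern} of $\phi$ records $S$ and, for each $i\in S$, either $\phi(i)$ if it lies in $K$ or the fact that it does not. Since $\phi(S)\cap K\subseteq S$, there are at most $\binom kj(j+1)^j\le(2ek)^j$ patterns with a given $j$. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:rigid}
Fix $\eta\in(0,1)$, and let $D$ be an even integer of order $L$. For large $n$ there is a graph $T$ on $K$ with maximum degree at most $D$ such that, for every $\phi$ with $j\ge1$,

(a) $|T\cap R|\ge(1-\eta)D|R|/k$, and

(b) at most $7j$ edges of $T\cap R$ are mapped by $\phi$ to edges of $T$.
\end{lemma}

Let $Q$ be a path that starts at a vertex of $K$ and then runs through the $n-k$ vertices outside $K$. Given $T$ and $q\in[0,1]$, set
\begin{equation}\label{eq:constr}
\re=0,\qquad p_f=\begin{cases}1&\text{if }f\in T\cup Q,\\ q&\text{if }f\subseteq K\text{ and }f\notin T,\\ 0&\text{otherwise.}\end{cases}
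\end{equation}

\begin{lemma}\label{lem:match}
Fix $\epsilon>0$. Let $t$ stay in a compact subset of $(0,\infty)$, let $\omega=O(L)$, and put $\beta:=\omega(e^t-1-t)$. Let $D$ be the least even integer with $tD\ge(1+\epsilon)(2L+\beta)$. Take $T$ from Lemma \ref{lem:rigid}, with $\eta$ so small that $(1-3\eta)(1+\epsilon)\ge1+\epsilon/2$. If $kq^2\le\omega$, then the graphs given by Equation \ref{eq:constr} are whp matchable without seeds.
\end{lemma}

\pf Write $G=T\cup Q\cup X$ and $H=T\cup Q\cup Y$, where $X$ and $Y$ are independent Erd\H{o}s--R\'enyi graphs on $K$ with edge probability $q$. We use the same letters for their indicators, which vanish on pairs not inside $K$.

If $\phi\ne\id$ fixes $K$ pointwise, then it keeps the overlap inside $K$ and loses an edge of $Q$. So let $j\ge1$. The identity matches all of $Q$, and pairs inside $K\setminus S$ contribute equally to both overlaps. Hence $\ov(\phi)-\ov(\id)\le\sum_{f\in R}(A_fB_{\phi f}-A_fB_f)$. For $f\in R$,
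\[
A_fB_{\phi f}\le Q_{\phi f}+T_fT_{\phi f}+X_fT_{\phi f}+T_fY_{\phi f}+X_fY_{\phi f},\qquad
A_fB_f\ge T_f+X_fY_f-T_fX_f .
\]
Summed over $R$, the terms $Q_{\phi f}$ give at most $2j$, and the terms $T_fT_{\phi f}$ give at most $7j$. Each of the three sums that mix $T$ with noise is binomial with at most $Dj$ trials. As $q\le n^{-1/2+o(1)}$, such a sum reaches $4j$ with probability at most $(eDq/4)^{4j}\le n^{-(2-o(1))j}$. These sums depend on $\phi$ only through its pattern. By a union bound, whp every $\phi$ with $j\ge1$ has
\[
\ov(\phi)-\ov(\id)\le\Delta-(1-\eta)D|R|/k+21j<\Delta-y,
\]
where
\[
\Delta:=\sum_{f\in R}X_f(Y_{\phi f}-Y_f),\qquad y:=(1-2\eta)D|R|/k .
\]
It remains to show that whp $\Delta\le y$ for every pattern.

{\it Patterns with $j\le\eta k$.} Here $y\ge(1-3\eta)Dj$. Put $u:=t/2$ and $c:=e^u+e^{-u}-2$. Comparing power series gives $c\le(e^t-1-t)/2$. A pair of $R$ is mapped either into $R$ or to a pair not inside $K$, so $\sum_RY_{\phi f}\le\sum_RY_f$. Thus $Y_{\phi f}-Y_f$ equals $1$ no more often than it equals $-1$, and it equals $-1$ at most $\sum_RY_f$ times. Averaging over $X$ and then over $Y$,
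\[
\e\,e^{u\Delta}\le\e\exp\Big(qc\sum_{f\in R}Y_f\Big)\le\exp\big((1+o(1))|R|q^2c\big)\le\exp\big((1+o(1))j\beta/2\big).
\]
Since $uy\ge(1+\epsilon/2)j(L+\beta/2)$, we get $\p[\Delta>y]\le n^{-(1+\epsilon/2)j}$.

{\it Patterns with $j>\eta k$.} The sum $\sum_RX_fY_f$ depends only on $S$ and has mean $|R|q^2=O(kL)$. It falls below its mean by $\eta D|R|/k=\Omega(kL)$ with probability $e^{-\Omega(kL)}$. So whp this happens for none of the at most $2^k$ sets $S$. In that case $\Delta>y$ forces
\[
\sum_{f\in R}X_fY_{\phi f}\ge|R|q^2+(1-3\eta)D|R|/k.
\]
The left side is binomial, with at most $|R|$ trials and success probability $q^2$. By Chernoff's bound with parameter $t$, this event has probability at most
\[
\exp\Big(\frac{|R|}k\big(\beta-(1-3\eta)tD\big)\Big)\le\exp\big(-(2+\epsilon)L|R|/k\big)\le n^{-(1+\epsilon/3)j}.
\]

In both ranges, multiplying by $(2ek)^j$ and summing over $j\ge1$ gives $o(1)$. \qed

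\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$. If $x=O(1)$, then for large $n$ there is a distribution with mean $\mu$, $\re=0$ and $\ce\le(1+\epsilon+o(1))\ce_*$ that is whp matchable without seeds.
\end{theorem}

\pf Let $(\kappa,t)$ be the minimizer from Lemma \ref{lem:theta}(a). Then $t$ stays in a compact subset of $(0,\infty)$, and $x/\kappa^3=O(1)$. Put
\[
k:=\lceil n\max\{\kappa,L^{-2}\}\rceil,\qquad q_0:=M\Big/\binom k2,\qquad\omega:=kq_0^2=(1+o(1))xL(n/k)^3=O(L).
\]
Take $D$ and $T$ as in Lemma \ref{lem:match}. The choice $q:=(M-|T|-|Q|)/(\binom k2-|T|)$ makes the mean exactly $\mu$, and $q\le q_0$. Provided that $q\ge0$, the lemma gives matchability, and $\ce\le n+k(D+\omega)/2$.

If $\kappa<L^{-2}$, then $k(D+\omega)=o(n)$, so $\ce\le(1+o(1))n$. Also $q\ge0$, because $M\ge3(n-1)/2$.

If $\kappa\ge L^{-2}$, then $M=n^{3/2+o(1)}$, so again $q\ge0$. Here $k=(1+o(1))\kappa n$, and
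\[
\frac{k(D+\omega)}2\le(1+\epsilon+o(1))\frac k2\cdot\frac{2L+\omega(e^t-1)}t=(1+\epsilon+o(1))\frac{nL}2\,\theta(x).
\]
In both cases $\ce\le(1+\epsilon+o(1))\ce_*$. \qed

\section{The least total correlation is $\rs$, asymptotically}\label{S:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. Let $3/n\le\mu\le1/2$, and let the seeds be any nonrandom set of at most $n^{0.99}$ vertices, possibly empty.

(i) For every sequence of correlated Bernoulli distributions with mean $\mu$ and $\rT\le(1-\epsilon)\rs$, the probability that $G$ and $H$ are matchable tends to $0$.

(ii) There is a sequence of correlated Bernoulli distributions with mean $\mu$ and $\rT\le(1+\epsilon)\rs$ for which this probability tends to $1$.
\end{theorem}

\pf Both parts concern the limit of the supremum of the matchability probability over the allowed distributions. So it suffices to treat subsequences along which $x\to\infty$ or $x$ is bounded.

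Suppose $x\to\infty$. Then $\rs=(2+o(1))\sqrt{L/n}$ by Lemma \ref{lem:theta}(c), and (i) follows from Theorem \ref{thm:dense}. For (ii), take all $p_f=\mu$ and $\re=\rT=(1+\epsilon)\rs$. Let $\pi_{ab}:=\p[A_f=a,B_f=b]$. Wu, Xu and Yu \cite[Theorem 4]{WXY} prove that maximizing the overlap recovers the natural alignment whp if
\[
n\big(\sqrt{\pi_{00}\pi_{11}}-\sqrt{\pi_{01}\pi_{10}}\big)^2\ge(1+\epsilon)L .
\]
Here $\pi_{00}\pi_{11}-\pi_{01}\pi_{10}=\re\mu(1-\mu)$. Since $\re=o(\mu)$, both square roots are $(1+o(1))\mu(1-\mu)$. The left side is therefore $(1+o(1))n\re^2/4=(1+o(1))(1+\epsilon)^2L$, as required.

Suppose $x$ is bounded. By Equations \ref{eq:common} and \ref{eq:def},
\[
\ce=(1+o(1))\frac n2\,(xL+n\mu\rT),\qquad\ce_*=\frac n2\,(xL+n\mu\rs).
\]
Lemma \ref{lem:theta}(c) gives $xL=O(n\mu\rs)$. Hence there is a constant $\epsilon'>0$ such that, for large $n$, the bound $\rT\le(1-\epsilon)\rs$ implies $\ce\le(1-\epsilon')\ce_*$, and the bound $\ce\le(1+2\epsilon')\ce_*$ implies $\rT\le(1+\epsilon)\rs$. Now (i) follows from Theorem \ref{thm:lower} and (ii) from Theorem \ref{thm:upper}. \qed

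\section{Discussion and future work}\label{S:disc}

The experiments in \cite{FMSPL} use constant density and independent, identically distributed Bernoulli parameters. It follows from \cite[Theorem 2]{Phantom} that, after averaging over such parameters, the graphs are correlated Erd\H{o}s--R\'enyi graphs whose edge correlation is the population value of $\rT$. Theorem \ref{thm:main} shows that these families are asymptotically optimal when $n\mu^2\gg\log n$, so their threshold is then a necessary condition for all correlated Bernoulli distributions. This extension fails at every lower density. When $2\log n\le n\mu\ll\sqrt n/\log n$, well-placed heterogeneity saves a factor of $(\frac12+o(1))\log n$.

The closest earlier results are the sharp Erd\H{o}s--R\'enyi thresholds of Cullina and Kiyavash \cite{CK} and of Wu, Xu and Yu \cite{WXY}. For heterogeneous graphs, sufficient conditions for matching appear in \cite{LS,RS}, and seeded matching without edge correlation is studied in \cite{QAVL}. Vassaux \cite{Vassaux} treats partial alignment, with a converse for sparse, weakly inhomogeneous models. We know of no earlier sharp necessary condition in terms of $\rT$ that holds for arbitrary Bernoulli parameters.

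The largest overlap of two independent Erd\H{o}s--R\'enyi graphs was found by Ding, Du and Gong \cite{DDG} and by Du, Gong and Huang \cite{DGH} on the two sides of the density $\sqrt{\log n/n}$. Lemma \ref{lem:core} is a lower bound at that critical density, for arbitrary bounded profiles. The extremal core lies at this density, relative to its own size, throughout the middle regime.

Several of our techniques are borrowed. The use of automorphisms of $G\cap H$ is from \cite{CK}, and the fact that an asymmetric graph needs $n-o(n)$ edges is classical \cite{Quintas}. The second moment over transpositions follows \cite{Ganassali,WXY}. The truncation of a second moment over all vertex subsets is in the spirit of \cite{WXYtest}. Strengthening a weak second moment bound by concentration goes back to Frieze \cite{Frieze}, and was applied to overlaps in \cite{DGH}. The division into small and large $j$ in Lemma \ref{lem:match} follows \cite{WXY}. Lemma \ref{lem:rigid} is a form of the robust asymmetry of random regular graphs \cite{KSV}.

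Theorem \ref{thm:main} concerns the exact minimizer of disagreements. It makes no claim about approximate algorithms such as SGM, the one used in \cite{FMSPL}, or about estimators that know the Bernoulli parameters. Our extremal distributions for bounded $x$ have parameters equal to $0$ and $1$. It would be interesting to find the least total correlation when every $p_f$ must be within a constant factor of $\mu$, and also when a constant fraction of the vertices are seeds.

\section*{Appendix}

\noindent{\bf Section A:} We prove Lemma \ref{lem:theta}. The function $\chi$ is increasing because $(e^t-1)/t$ is. Put $g(t):=\sqrt{t^3/(e^t-1)}$, so that $\chi(z)=zg(1/z)$. We have
\[
\frac{g'}g=\frac3{2t}-\frac1{2(1-e^{-t})}\le\frac1t,\qquad
\Big(\frac{g'}g\Big)'=-\frac3{2t^2}+\frac1{8\sinh^2(t/2)}\le-\frac1{t^2}.
\]
So $g$ increases up to $t_*$ and decreases afterwards, and $g''/g=(g'/g)'+(g'/g)^2\le0$ on $(0,t_*]$. Hence $g(\min\{t,t_*\})$ is a concave majorant of $g$. Its perspective $\hat\chi(z):=z\,g(\min\{1/z,t_*\})$ is then a concave majorant of $\chi$.

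With $z:=\kappa/t$, the expression minimized in Equation \ref{eq:def} is $2z+x/(zg(t))^2$, subject to $t\le1/z$. The best choice is $t=\min\{1/z,t_*\}$, which proves (b).

The function $2z+x/\hat\chi(z)^2$ is convex, so a stationary point minimizes it. For $z\le1/t_*$ we have $t=t_*$, and stationarity reads $\kappa^3=x/x_*$, with value $3\kappa/t_*$. For $z\ge1/t_*$ we have $\kappa=1$, and stationarity reads $xh(t)=2$. Since $h$ is increasing and $h(t_*)=2/x_*$, this proves (a).

From $(e^t-1)/t\ge1+t/2$ we get $\theta(x)-x\ge\min\,[2\kappa/t+xt/(2\kappa^2)]\ge2\sqrt x$. For the upper bound in (c), take $\kappa=1$ and $t=2\log(1+w)$ with $w:=x^{-1/2}$. The resulting value is less than $(1+\sqrt x)^2$ exactly when
\[
\log(1+w)>\frac{w(3w+2)}{2(1+w)^2}.
\]
This holds for $w>0$, since both sides vanish at $0$ and their derivatives satisfy $1/(1+w)>(1+2w)/(1+w)^3$.

The first two claims in (d) are immediate from Equation \ref{eq:def}. For the third, the value of the expression for $c\,\theta(x/c^3)$ at $(\kappa,t)$ equals the value of the expression for $\theta(x)$ at $(c\kappa,t)$. \qed

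\bigskip
\noindent{\bf Section B:} We prove Lemma \ref{lem:rigid}. Take independent uniform permutations $\pi_1,\dots,\pi_{D/2}$ of $K$. Let $T$ consist of the pairs $\{i,\pi_a(i)\}$, with loops and repetitions removed. Its maximum degree is at most $D$. We show that (a) and (b) hold whp.

Fix $i$, and reveal $\pi_a(i)$ and $\pi_a^{-1}(i)$ for each $a$ in turn. Each step fails to produce two new neighbors with conditional probability $O(D/k)$. So at least two steps fail with probability $O(D^4/k^2)$, and whp all degrees are at least $D-2$.

For $|S|=j$, put $z:=j/k$. The number of $(i,a)$ with $i,\pi_a(i)\in S$ is a sum of independent hypergeometric variables. Its moment generating function is at most that of a Binomial$(Dj/2,z)$ variable \cite[Theorem 4]{Hoeffding}. So it exceeds $(z+\eta/2)Dj/2$ with probability at most $e^{-IDj/2}$, where $I$ is the relative entropy of Bernoulli$(z+\eta/2)$ with respect to Bernoulli$(z)$. (The probability is $0$ if $z+\eta/2>1$.) For some $c_\eta>0$,
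\[
I\ge\max\Big\{\frac{\eta^2}2,\ \frac\eta2\log\frac1z-\log2\Big\}\ge c_\eta\log\frac ez .
\]
There are at most $(e/z)^j$ sets of size $j$, and $D\to\infty$. So whp every $S$ spans at most $Dj^2/(2k)+\eta Dj/4$ edges of $T$. Then
\[
|T\cap R|\ge(D-2)j-\frac{Dj^2}{2k}-\frac{\eta Dj}4\ge\frac{D|R|}k-2j-\frac{\eta Dj}4\ge(1-\eta)\frac{D|R|}k,
\]
which is (a).

For (b), any $m$ given pairs all lie in $T$ with probability at most $(eD/k)^m$. Indeed, each pair can arise in $D$ ways, and a uniform permutation takes $m'$ prescribed values with probability at most $(k-m')!/k!\le(e/k)^{m'}$.

Fix a pattern. At most $j/2$ pairs $f\in R$ have $\phi f=f$. So if (b) fails, at least $6j$ pairs $f\in R$ have $f\ne\phi f$ with both in $T$. Greedily choose $2j$ of them so that these pairs and their images are $4j$ distinct pairs; each choice of $f$ rules out only $\phi f$ and $\phi^{-1}f$. The probability that such a collection exists is at most
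\[
\binom{jk}{2j}\Big(\frac{eD}k\Big)^{4j}\le n^{-(2-o(1))j}.
\]
A union bound over $j\ge1$ and the at most $(2ek)^j$ patterns proves (b). \qed

\end{document}
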